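# The Price of Privacy for the Floating Body: Optimal Rates in Every Dimension Under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The floating body, or Tukey depth region, is the multivariate counterpart of the interquantile range. Ben-Eliezer, Mikulincer and Zadik showed that finitely many of its statistics can be estimated under pure differential privacy, with very mild assumptions on the distribution. We determine the cost of estimating the whole body. For every $d\ge2$, Hausdorff error $\alpha$ requires, and is achieved with,
$$\tilde\Theta\Big(\frac d{\alpha^2}+\frac{d^2}{\varepsilon\,\alpha^{\gamma_d}}\Big)$$
samples, where $\gamma_d=2-2/d$ for $d\neq3$ and $\gamma_3=5/4$. The hidden factors are polylogarithmic, uniformly in the dimension. We also show that, in high dimensions, privately drawing a uniform point from the floating body within total variation $\alpha$ takes $\tilde\Theta(d^3/\alpha^2+d/(\varepsilon\alpha))$ samples.

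## 1. Introduction

Fix $q\in(1/2,1)$ and let $X\sim\mathcal D$ be a random vector in $\mathbb R^d$. Write $Q(w)$ for the $q$-quantile of $\langle X,w\rangle$. The *floating body* of $\mathcal D$ is
$$F_q(\mathcal D)=\{x:\ \langle x,\theta\rangle\le Q(\theta)\ \text{ for all }\theta\in\mathbb S^{d-1}\}.$$
It describes the location, spread and shape of a distribution, and it needs no moments to exist.

An algorithm is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if replacing one of its $n$ input points changes the probability of any output event by a factor of at most $e^\varepsilon$. On the line, the privacy–accuracy tradeoff for a quantile is known [TVZ20]: error $\alpha$ takes about $1/\alpha^2+1/(\varepsilon\alpha)$ samples. Ben-Eliezer, Mikulincer and Zadik [BMZ22] set out to understand this tradeoff in high dimensions and proposed the floating body as the object to study. They gave private algorithms for finitely many quantiles, for the Steiner point, and for an approximately uniform point of the body. Here we find the tradeoff for the body itself.

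### 1.1. Our Contributions

**The minimal assumptions.** We use the model of [BMZ22], with an explicit form of its polynomial boundedness condition.

**Definition 1.** A distribution $\mathcal D$ is *admissible*, with parameters $R_{\max},R_{\min},r,L>0$ and $B\ge2$, if:

1. $|Q(\theta)|\le R_{\max}$ for every unit vector $\theta$;
2. $F_q(\mathcal D)$ contains a ball of radius $R_{\min}$;
3. for every unit $\theta$, the variable $\langle X,\theta\rangle$ has a density, which is at least $L$ on $[Q(\theta)-r,Q(\theta)+r]$;
4. $\mathbb P(|X|>t)\le B/t$ for all $t>0$.

Throughout, $c,C$ and $\alpha_0$ are positive constants that depend only on $q,R_{\max},R_{\min},r,L$. We assume $\alpha\le\alpha_0$ and $\varepsilon\le1$. The notations $\tilde O$ and $\tilde\Omega$ hide such constants and an absolute power of $\log(dB/\alpha)$. In particular, they hide no factor such as $2^d$.

We call the class *rich* if $B\ge(d/\alpha)^{11}$ and, in terms of $q$ alone, $R_{\max}$ is large enough and $R_{\min},r,L$ are small enough.

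**Private estimation of the whole body.** Set
$$\gamma_d=1+\frac{d-2}{\max\{d,4\}},\qquad\text{so that}\qquad(\gamma_2,\gamma_3,\gamma_4,\gamma_5,\dots)=\Big(1,\frac54,\frac32,\frac85,\dots\Big).$$

**Theorem 2.** *Let $d\ge2$. There is an $\varepsilon$-DP algorithm which, given*
$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{d^2}{\varepsilon\,\alpha^{\gamma_d}}\Big)$$
*samples from any admissible $\mathcal D$, outputs with probability at least $0.9$ a convex body within Hausdorff distance $\alpha$ of $F_q(\mathcal D)$. If the class is rich, every $\varepsilon$-DP algorithm with this guarantee needs $\tilde\Omega\big(d/\alpha^2+d^2/(\varepsilon\alpha^{\gamma_d})\big)$ samples.*

Up to logarithms, a planar floating body therefore costs no more than a single quantile. From dimension three on, the cost of privacy is superlinear in $1/\alpha$. Once $d\gtrsim\log(1/\alpha)$ it equals $d^2/(\varepsilon\alpha^2)$, which is $d/\varepsilon$ times the non-private cost. In that range the proof gives the same optimal rate for estimating the quantiles in all directions at once.

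**Private sampling from the floating body.** If only one uniform point is wanted, privacy is much cheaper, while the statistical problem is harder.

**Theorem 3.** *There is an $\varepsilon$-DP algorithm which, given*
$$n=\tilde O\Big(\frac{d^3}{\alpha^2}+\frac d{\varepsilon\alpha}\Big)$$
*samples from any admissible $\mathcal D$, outputs a point whose law, over the sample and the algorithm's randomness, is within total variation $\alpha$ of the uniform measure on $F_q(\mathcal D)$. If the class is rich, $\Omega(d/(\varepsilon\alpha))$ samples are necessary. If also $d\ge C\log^4(d/\alpha)$, then $\tilde\Omega(d^3/\alpha^2)$ samples are necessary even without privacy.*

### 1.2. Further Comparison with Earlier Work

The estimator of [BMZ22] pays $M/(\varepsilon\alpha)$ for $M$ quantiles, which is exponential in $d$ for a net of directions. Gao and Sheffet [GS20] approximate Tukey regions of worst-case data in fixed dimension, under approximate privacy, with depth loss of order $\alpha^{-d/2}/\varepsilon$. The works [KSS20, RJC22] find a single deep point.

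The best earlier upper bounds for our problem come from general query release, applied to discretized halfspaces. The mechanism of [BLR13] gives $\tilde O(d^2/(\varepsilon\alpha^3))$. The recent mechanism of Fitzsimons [Fit26] (see also [Zou26]) gives $\tilde O(d^2/(\varepsilon\alpha^2))$. Thus our upper bound for $d\gtrsim\log(1/\alpha)$ already follows from [Fit26]. Theorem 2 shows that this bound is optimal in that range, and improves its exponent to the optimal one in every fixed dimension. We know of no earlier lower bound for this problem whose privacy term is superlinear in $1/\alpha$.

Muthukrishnan and Nikolov [MN12] connected private halfspace counting with shatter functions and discrepancy, and that connection guides both sides of our proof. Their bounds grow polynomially with the number of possible data locations, which we cannot afford.

The sampler of [BMZ22] attains $\frac1dW_2^2\le\alpha$ with $\tilde O(d^2/\alpha^{14}+d^4/(\varepsilon^2\alpha^8))$ samples. Our sampler is supported in the ball of radius $R_{\max}$, so Theorem 3 gives $W_2^2\le4R_{\max}^2\alpha$ without the factor $1/d$.

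### 1.3. General Approach

The upper bound has three steps.

1. We design the algorithm under a curvature condition on its log-likelihood, which composes as Gaussian noise does. One envelope operation at the end makes it purely private. The envelope is that of [Fit26], and it is the upper counterpart of the lower envelope in the Extension Lemma [BCSZ18].
2. We count the data beyond every supporting hyperplane of a *public* convex body. These hyperplanes behave like a family with $d-1$ parameters, one fewer than general hyperplanes.
3. Counts for seven dilates of the current approximation halve its error. We iterate this logarithmically many times.

The lower bounds add distant clusters to a Gaussian. The main difficulty is that $Q$ need not be a support function, so a change in $Q$ can be invisible in the body. We use the curvature of the Gaussian floating body to rule this out.

### 1.4. Future Directions

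Like those of [BMZ22], our algorithms are not computationally efficient. Also, our hard distributions in fixed dimension have mass at distance $\mathrm{poly}(1/\alpha)$. We have not proved the same lower bound for distributions supported in a fixed ball.

## 2. Why These Exponents?

This section is heuristic and is not used later. Attach hidden signs to $m$ well-spread locations. The signed counts of a $(d-1)$-parameter family of halfspaces reveal most of the signs, unless the counts are perturbed by about $m^{\frac12-\frac1{2(d-1)}}$. A private algorithm can hide groups of $1/\varepsilon$ points, so we expect
$$\varepsilon\alpha n\approx m^{\frac12-\frac1{2(d-1)}}.$$

Two things limit $m$. The sample contains only $\varepsilon n$ such groups, and setting $m=\varepsilon n$ gives the exponent $2-2/d$. Also, a convex body carries only about $\alpha^{-(d-1)/2}$ bits at resolution $\alpha$ [Bro76], and this value of $m$ gives $(d+2)/4$. The exponent $\gamma_d$ is the smaller of the two. The second is strictly smaller only when $d=3$.

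## 3. Preliminaries

Let $\mathcal U$ be a finite set with at least two elements. We identify a dataset in $\mathcal U^n$ with its histogram $h\in\mathbb R^{\mathcal U}$, and write $h(S)=\sum_{u\in S\cap\mathcal U}h_u$. An object is *public* if it depends only on outputs already produced.

### 3.1. Smooth Mechanisms

A *mechanism* is a family $(p_h)$ of positive probability densities with respect to a common measure, defined for all real vectors $h\in\mathbb R^{\mathcal U}$. It is *$\mu$-smooth* if
$$\frac{\partial^2}{\partial h_u^2}\log p_h(y)\ge-\mu^2\qquad\text{for all }h,\ u,\ y.$$
When mechanisms are composed adaptively and the transcript is retained, their log-densities add. Hence the values of $\mu^2$ add. We use two basic steps.

**Gaussian noise.** Release $Ah+N(0,\sigma^2I)$ for a public matrix $A$. This is $\mu$-smooth with $\mu=\max_u|Ae_u|/\sigma$.

**Selection** [MT07]. Let $\mathcal F$ be a finite set of functions $\mathcal U\to[-1,1]$, and let $h_0$ be public. Draw $f\in\mathcal F$ with probability proportional to $\exp(\vartheta\langle f,h-h_0\rangle)$. The second derivative above equals $-\vartheta^2\operatorname{Var}f(u)$. It is at least $-\vartheta^2$, and it vanishes if all members of $\mathcal F$ agree at $u$. The selected score falls short of the maximum by at most $\log|\mathcal F|/\vartheta$ in expectation, and by at most $\log(|\mathcal F|/\beta)/\vartheta$ with probability $1-\beta$.

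### 3.2. Envelope Lemma

Fitzsimons [Fit26] bounds the following envelope for multiplicative weights by a Maurey-type sampling argument. Rounding to a lattice instead gives a short proof for all smooth mechanisms.

**Lemma 4.** *Let $(p_h)$ be $\mu$-smooth, with $\mu=\varepsilon/\sqrt{32\log(300|\mathcal U|)}$. There is an $\varepsilon$-DP algorithm on $\mathcal U^n$ whose output density on every dataset $h$ is at least $0.99\,p_h$.*

*Proof.* Put $a=\varepsilon/4$ and
$$\tilde p_h(y)=\max_{h'}e^{-a\|h-h'\|_1}p_{h'}(y),$$
where $h'$ ranges over histograms of $n$ points. Replacing one point changes $\tilde p_h$ by a factor of at most $e^{\varepsilon/2}$. So sampling from the normalized density is $\varepsilon$-DP. Since $\tilde p_h\ge p_h$, it suffices to prove $\int\tilde p_h\le e^{0.01}$.

Let $s=a/\mu^2$. Given $z\in\mathbb R^{\mathcal U}$, round its coordinates independently and without bias to adjacent multiples of $s$, obtaining $Z$. Then $\mathbb E|Z_u|=|z_u|$ and $\operatorname{Var}Z_u\le s|z_u|$. The function $z\mapsto\log p_{h+z}(y)+\mu^2|z|^2/2$ is convex in each coordinate. Jensen's inequality, applied one coordinate at a time, gives
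$$\mathbb E\log p_{h+Z}(y)\ge\log p_{h+z}(y)-\tfrac a2\|z\|_1 .$$
Equivalently,
$$\log p_{h+z}(y)-a\|z\|_1\le\mathbb E\big[\log p_{h+Z}(y)-\tfrac a2\|Z\|_1\big].$$
It follows that $\tilde p_h(y)\le\sum_{z\in s\mathbb Z^{\mathcal U}}e^{-a\|z\|_1/2}p_{h+z}(y)$. With $x=e^{-as/2}=1/(300|\mathcal U|)$, integration yields
$$\int\tilde p_h\le\Big(\frac{1+x}{1-x}\Big)^{|\mathcal U|}\le e^{3x|\mathcal U|}=e^{0.01}.\qquad\square$$

### 3.3. Synthetic Histograms

We need the selection-only form of private multiplicative weights; see [HLM12, Fit26].

**Lemma 5.** *Let $\mathcal F$ be a finite set of functions $\mathcal U\to[-1,1]$, and let $n>0$. There is a $\mu$-smooth mechanism that outputs $\hat h\ge0$ of mass at most $n$, such that for every $h\ge0$ of mass at most $n$,*
$$\mathbb E\max_{f\in\mathcal F}|\langle f,h-\hat h\rangle|\le C\Big(\frac{n\sqrt{\log(2|\mathcal U|)}\,\log(2|\mathcal F|)}{\mu}\Big)^{1/2}.$$

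*Proof.* Add a dummy point, at which every $f$ vanishes, to hold the missing mass. Start from the uniform distribution $\pi_1$. In round $t\le T$, select $f_t\in\pm\mathcal F$ with score $\langle f,h-n\pi_t\rangle$ and $\vartheta=\mu/\sqrt T$. Then set $\pi_{t+1}\propto\pi_te^{\eta f_t}$, where $\eta=\sqrt{2\log(2|\mathcal U|)/T}$. The standard regret bound is
$$\sum_t\langle f_t,h-n\pi_t\rangle\le n\sqrt{2T\log(2|\mathcal U|)}.$$
Let $\hat h$ be the average of the vectors $n\pi_t$, restricted to $\mathcal U$. By convexity, its expected error is at most
$$n\sqrt{2\log(2|\mathcal U|)/T}+\sqrt T\log(2|\mathcal F|)/\mu .$$
Take $T$ to be the ceiling of $\mu n\sqrt{\log(2|\mathcal U|)}/\log(2|\mathcal F|)$. If that number is below $1$, output $\hat h=0$ instead. $\square$

## 4. A Meta Algorithm for Supporting Halfspaces

Write $H_w=\{x:\langle x,w\rangle>1\}$ and $D=d-1$. Let $W$ be a public convex body with the origin in its interior, let $\mathcal U\subset\mathbb R^d$, and put
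$$\mathcal F_W=\{H_w\cap\mathcal U:\ w\in\partial W\}.$$
These are the sets cut off by the supporting hyperplanes of the polar body $W^\circ$. The next theorem makes no assumption on the data.

**Theorem 6.** *Let $d\ge3$, $\mu n\ge1$ and $\beta\in(0,1)$. There is a $\mu$-smooth mechanism which, on every dataset of $n$ points, with probability $1-\beta$ estimates all the counts $h(F)$, $F\in\mathcal F_W$, within*
$$O^*\big(\mu^{-1}(\mu n)^{\frac12-\frac1{2D}}\big).$$

Here $O^*$ hides a fixed polynomial in $d$, $\log|\mathcal U|$, $\log(2+\mu n)$ and $1/\beta$. The proof answers a net of $\mathcal F_W$ directly and treats the remaining differences as sets of small mass.

### 4.1. Saving One Dimension

The first assertion below is the elementary part of the zone theorem for convex surfaces [APS93]. We prove it because we need its dependence on $d$.

**Lemma 7.** *Let $d\ge2$. The family $\mathcal F_W$ has at most $(6m)^D$ traces on any $m\ge1$ points. Consequently, for any measure $\pi$ on $\mathcal U$, among any $N\ge2$ members of $\mathcal F_W$ there are two with*
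$$\pi(F\triangle F')\le24\,N^{-1/D}\log N\cdot\pi(\mathcal U).$$

*Proof.* Let $x_1,\dots,x_m$ be the points, and choose one $w\in\partial W$ for each trace. Shrink the $x_i$ slightly, so that the traces are unchanged and no chosen $w$ lies on a hyperplane $\{w:\langle x_i,w\rangle=1\}$. Perturb further so that this arrangement is simple and has no vertex on $\partial W$. It suffices to count the cells that meet $\partial W$.

For such a cell, choose a closed face $\sigma$ of least dimension that meets $\partial W$, allowing the cell itself. Its affine hull $E$ is an intersection of $j\le D$ of the hyperplanes. The set $E\cap\partial W$ is either convex or the relative boundary of a convex body in $E$, so it has at most two connected components. By minimality it avoids the relative boundary of $\sigma$. Hence one component lies in the relative interior of $\sigma$.

Each flat $E$ therefore accounts for at most two faces, and each such face borders $2^j$ cells. The number of cells is at most $2\sum_{j\le D}2^j\binom mj\le(6m)^D$.

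For the second assertion, normalize $\pi$ and let $\delta>0$ be the least pairwise distance. A sample of $m=\lceil2\log N/\delta\rceil\le4\log N/\delta$ points separates all pairs with positive probability. Thus $N\le(24\log N/\delta)^D$. $\square$

### 4.2. Few Sets

We combine spanning paths of low crossing number [CW89] with dyadic counting [DNPR10].

**Lemma 8.** *Let $d\ge2$. The counts of any $N$ public members of $\mathcal F_W$ can be estimated by a $\mu$-smooth mechanism with expected maximum error $O^*(\mu^{-1}N^{\frac12-\frac1{2D}})$.*

*Proof.* We may assume the sets are distinct, so $\log N=O^*(1)$ by Lemma 7. Give each $u\in\mathcal U$ weight $1$. While $j\ge2$ sets remain, take the pair $F,F'$ supplied by Lemma 7 for the current weights. Join them by an edge, double the weights on $F\triangle F'$, and discard $F$.

This builds a spanning tree. Say that $u$ crosses the edge $FF'$ if $u\in F\triangle F'$. If $u$ crosses $\chi$ edges, its final weight is $2^\chi$, so
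$$2^\chi\le|\mathcal U|\prod_{j=2}^N\big(1+24j^{-1/D}\log N\big).$$
Hence the largest crossing number satisfies $\chi=O^*(N^{1-1/D})$.

List the indicator functions in depth-first order as $f_1,\dots,f_N$, and put $f_0=0$. For each $u$, the sequence $f_i(u)$ changes value at most $2\chi+1$ times. Let $i^-$ be $i$ with its lowest nonzero binary digit removed. Release all the numbers $\langle f_i-f_{i^-},h\rangle$ with Gaussian noise.

The intervals $[i^-,i]$ of a given length have disjoint interiors. So each column of the query matrix has squared norm at most $(2\chi+1)\log_2(2N)$. Each $f_i$ is a sum of at most $\log_2(2N)$ differences. The bound on the expected maximum of $N$ Gaussians finishes the proof. $\square$

### 4.3. Sets of Small Mass

The next lemma replaces $n$ in Lemma 5 by a bound on the counts themselves. Guarantees of this relative-error type were studied in [GGK+25].

**Lemma 9.** *Let $\mathcal G$ be a family of subsets of $\mathcal U$, and let $b>0$. There is a $\mu$-smooth mechanism with the following property. If $h\ge0$ has mass at most $n$ and $h(G)\le b$ for all $G\in\mathcal G$, then its expected maximum error on $\mathcal G$ is at most*
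$$\sqrt{b/\mu}+\sqrt{1+n/b}\,/\mu$$
*times a fixed polynomial in $\log(2|\mathcal U|)$, $\log(2|\mathcal G|)$ and $\log(2+n/b)$.*

*Proof.* Let $s_0\ge1$ be the least power of two with $2s_0b\ge n$. We run phases $s=s_0,s_0/2,\dots,1$. Phase $s$ starts with a public set $V$ satisfying $h(V)\le2sb$; initially $V=\mathcal U$. Each phase has two parts. We split $\mu^2$ equally among all parts, and let $\mu'$ be the smoothness of each.

First apply Lemma 5 to $h\mathbf 1_V$, with mass bound $2sb$, and to the functions
$$\sum_{j=1}^s\sigma_j\mathbf 1_{(V\cap G_j)\setminus(G_1\cup\dots\cup G_{j-1})},\qquad\sigma_j=\pm1,\quad G_j\in\mathcal G.\tag{1}$$
They take values in $[-1,1]$, and there are at most $(2|\mathcal G|)^s$ of them. The resulting $\hat h$ has expected maximum error $E\le s\sqrt{b/\mu'}$, up to the allowed logarithms.

Next select $(\sigma_1,G_1),\dots,(\sigma_s,G_s)$ one after another, with $\vartheta=\mu'/\sqrt s$. Write $V_j=V\cap(G_1\cup\dots\cup G_j)$. At step $j$, the score of $(\sigma,G)$ is $\sigma\cdot(h-\hat h)((V\cap G)\setminus V_{j-1})$. The best available score is
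$$e_j=\max_{G\in\mathcal G}\big|(h-\hat h)((V\cap G)\setminus V_{j-1})\big|.$$
The selected scores add up to the error of a single function of the form (1). Therefore
$$\frac1s\sum_{j=1}^s\mathbb E\,e_j\le\frac Es+\frac{\sqrt s\,\log(2|\mathcal G|)}{\mu'}.$$

Choose $j$ uniformly at random. For every $G$, use $\hat h$ to answer the part of $G$ in $V\setminus V_{j-1}$, at error at most $e_j$. Pass $V_{j-1}$ to the next phase. It has mass at most $(s-1)b$, as required, and it is empty when $s=1$. Summing over the phases proves the lemma. $\square$

### 4.4. Proof of Theorem 6

Put $b=An(\mu n)^{-1/D}$, where $A=O^*(1)$ is sufficiently large and at least $24\log(2|\mathcal F_W|)$. Since $D\ge2$, we have $b\ge A\sqrt{n/\mu}$. Lemma 5 and Markov's inequality therefore give an $\hat h$ which, with probability $1-\beta/3$, is accurate within $b$ on all sets $F\triangle F'$.

Let $\mathcal N\subset\mathcal F_W$ be a maximal family whose pairwise $\hat h$-distances exceed $b$. Lemma 7 gives $|\mathcal N|\le\mu n$. So Lemma 8 answers $\mathcal N$ within the claimed error.

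Assign to each $F$ a set $F^*\in\mathcal N$ with $\hat h(F\triangle F^*)\le b$. The sets $F\setminus F^*$ and $F^*\setminus F$ have $h$-mass at most $2b$. Lemma 9 answers them with expected error
$$O^*\big(\mu^{-1}(\mu n)^{\frac12-\frac1{2D}}+\mu^{-1}(\mu n)^{\frac1{2D}}\big),$$
and the first term dominates because $D\ge2$. Finally,
$$h(F)=h(F^*)+h(F\setminus F^*)-h(F^*\setminus F).$$
Run each of the three parts with smoothness $\mu/\sqrt3$, and apply Markov's inequality to the last two. $\square$

## 5. Proof of Main Result: The Upper Bound

Write $K=F_q(\mathcal D)$. We build a smooth mechanism and then apply Lemma 4.

### 5.1. The Typical Set

Let $\xi=c\alpha$ for a small constant $c$. Let $\mathcal U$ be a $\xi$-net of the ball of radius $B/\xi$, with $\log|\mathcal U|=\tilde O(d)$. Round each sample to its nearest point of $\mathcal U$. A sample moves by more than $\xi$ with probability at most $\xi$.

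Call the histogram $h$ *typical* if, for every unit $\theta$ and every $s\in[(2+4/L)\xi,\,r]$,
$$h(\langle x,\theta\rangle>Q(\theta)+s)\le\big(1-q-\tfrac{Ls}2\big)n,\qquad h(\langle x,\theta\rangle>Q(\theta)-s)\ge\big(1-q+\tfrac{Ls}2\big)n.\tag{2}$$
If $n\ge Cd/\xi^2$, then with probability $0.99$ the empirical mass of every halfspace is within $\xi$ of its mass under the rounded law, by the VC inequality. Together with condition 3 of Definition 1, this implies (2).

From now on $h$ is typical, and $\mu=\tilde\Theta(\varepsilon/\sqrt d)$ is the value in Lemma 4.

### 5.2. A First Estimate

Apply Lemma 5 to the halfspaces $\{\langle x,\theta'\rangle>t'\}$, where $\theta'$ lies in a $(\xi^2/B)$-net of the sphere, $t'\in\xi\mathbb Z$ and $|t'|\le C$. This family has log-cardinality $\tilde O(d)$. Let $s$ be as in (2). Then $n=\tilde O(d^2/(\varepsilon s^2))$ samples make the error at most $Lsn/4$ with probability $0.99$.

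For every unit $\theta$ and every relevant $t$, some member of the family lies, on $\mathcal U$, between $\{\langle x,\theta\rangle>t+3\xi\}$ and $\{\langle x,\theta\rangle>t\}$. Define
$$\hat Q(\theta)=\inf\{t:\hat h(\langle x,\theta\rangle>t)\le(1-q)n\}.$$
By (2), $|\hat Q-Q|\le e:=s+3\xi$ on the whole sphere.

Let $\hat K=\{x:\langle x,\theta\rangle\le\hat Q(\theta)\ \forall\theta\}$. If $K$ contains a ball of radius $R>e$ about a point $o$, then $Q(\theta)-\langle o,\theta\rangle\ge R$ for all $\theta$. Consequently
$$(1-e/R)(K-o)\subset\hat K-o\subset(1+e/R)(K-o).\tag{3}$$

Taking $s$ to be a small multiple of $\alpha$ gives Hausdorff error $\alpha$ with $\tilde O(d^2/(\varepsilon\alpha^2))$ samples. When $d>6\log(1/\alpha)$ we have $\alpha^{-2}\le2\alpha^{-\gamma_d}$, so Lemma 4 completes the proof in that range.

**For the rest of this section, $d\le6\log(1/\alpha)$.** Powers of $d$ are now absorbed by $\tilde O$.

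Run the first estimate with a small *constant* $s$, using half of $\mu^2$. Choose the center $o$ of a ball of radius $R_{\min}-e$ in $\hat K$, and move the origin to $o$. Then
$$R_{\min}/2\le Q(\theta)\le2R_{\max}\qquad\text{for all unit }\theta.$$
Call $W$ a *$\rho$-approximation* if $e^{-\rho}K^\circ\subset W\subset e^\rho K^\circ$. By (3), $\hat K^\circ$ is a $\rho_0$-approximation, where $\rho_0$ is as small a constant as we wish.

Below, the algorithm stops with a default output if $o$ does not exist, or if its current body $W$ does not lie between the centered balls of radii $c$ and $C$. These tests are public, and they never stop a successful run.

### 5.3. Halving the Error

The function $Q$ is positively homogeneous, and it is positive away from the origin. The bipolar theorem gives
$$K^\circ=\overline{\operatorname{conv}}\{w:Q(w)\le1\}.\tag{4}$$
Let $W$ be a $\rho$-approximation with $\alpha/(4R_{\max})\le\rho\le\rho_0$. Put $\tau=\rho/4$ and $\Sigma_j=e^{j\tau}\partial W$ for $|j|\le3$. Say that $A_j\subset\Sigma_j$ is *correct* if
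$$\{w\in\Sigma_j:Q(w)\le e^{-\tau}\}\ \subset\ A_j\ \subset\ e^{2\tau}K^\circ.$$

**Lemma 10.** *If all seven sets $A_j$ are correct, then $W'=\overline{\operatorname{conv}}\big(e^{-\rho}W\cup\bigcup_jA_j\big)$ is a $(\rho/2)$-approximation.*

*Proof.* The inclusion $W'\subset e^{2\tau}K^\circ$ is immediate. By (4), it remains to show that $Q(w)\le1$ implies $e^{-2\tau}w\in W'$.

Such a $w$ lies in $e^{4\tau}W$. If it lies in $e^{-2\tau}W$, we are done. Otherwise there are $s\in[\tau,2\tau]$ and $|j|\le3$ with $e^{-s}w\in\Sigma_j$. This point belongs to $A_j$, and $e^{-2\tau}w$ lies on the segment joining it to the origin. $\square$

To find correct sets, apply (2) with $s=\tau R_{\min}/4$. With $c_1=LR_{\min}/8$, we get
$$Q(w)\le e^{-\tau}\ \Rightarrow\ h(H_w)\le(1-q-c_1\tau)n,\qquad Q(w)\ge e^{\tau}\ \Rightarrow\ h(H_w)\ge(1-q+c_1\tau)n.\tag{5}$$

**The case $d\ge4$.** Apply Theorem 6 to $e^{j\tau}W$, with smoothness $\mu'$. Let $A_j$ consist of those $w\in\Sigma_j$ whose estimated count is at most $(1-q)n$. By (5), this set is correct with probability $1-\beta$ provided that
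$$O^*\big((\mu'n)^{-\frac d{2(d-1)}}\big)<c_1\tau.\tag{6}$$

### 5.4. Dimensions Two and Three

Here we make one decision for each small patch of $\Sigma_j$. The patches play the role of Macbeath regions in convex approximation; compare [AM18].

**Lemma 11.** *Let $d\in\{2,3\}$ and $\tau\le1/2$. Let $\Omega\subset\mathbb R^d$ be open and convex with diameter at most $C$, and let $\Sigma\subset\Omega$ be at distance at least $\tau$ from $\partial\Omega$. Then $\Sigma$ is a union of $O(\tau^{-(d-1)/2}\log\frac1\tau)$ patches such that:*

*(a) $w+14(w'-w)\in\Omega$ whenever $w,w'$ lie in the same patch;*

*(b) every hyperplane meets the convex hulls of $O(\tau^{-(d-2)/2}\log\frac1\tau)$ patches.*

*Proof.* By [NN94], $\Omega$ has a self-concordant barrier $\phi$ with parameter $O(d)$. It is a smooth function with positive definite Hessian. Put $\|v\|_w^2=\langle\nabla^2\phi(w)v,v\rangle$ and $\mathcal E(w,t)=\{w':\|w'-w\|_w\le t\}$. We use three standard properties, valid for $w,w'\in\Omega$:

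- (i) $w+v\in\Omega$ whenever $\|v\|_w<1$;
- (ii) if $w'\in\mathcal E(w,1/2)$, then $\|\cdot\|_{w'}$ and $\|\cdot\|_w$ agree within a factor of $2$;
- (iii) $\langle\nabla\phi(w),w'-w\rangle\le C$.

Let $E$ be an affine subspace of dimension $k\ge1$, and let $\phi_E$ be the restriction of $\phi$. Let $E_\tau$ be the part of $E\cap\Omega$ at distance at least $\tau/2$ from $\partial\Omega$. We claim that
$$\int_{E_\tau}\sqrt{\det\nabla^2\phi_E}\le C\tau^{-(k-1)/2}\log\tfrac1\tau.\tag{7}$$

Consider the layer where the distance to the relative boundary of $E\cap\Omega$ lies in $[t,2t]$. There (iii) gives $|\nabla\phi_E|\le C/t$. By (i), the largest eigenvalue $\lambda_1$ of $\nabla^2\phi_E$ is at least $(2t)^{-2}$. The map $w\mapsto w+t\nabla\phi_E(w)$ is injective and sends the layer into a ball of radius $C$. Its Jacobian is
$$\prod_i(1+t\lambda_i)\ge\sqrt{t\lambda_1}\prod_i\sqrt{t\lambda_i}\ge\tfrac12t^{(k-1)/2}\sqrt{\det\nabla^2\phi_E}.$$
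So the layer contributes at most $Ct^{-(k-1)/2}$. Summing over dyadic $t\ge\tau/2$ proves (7).

Let $\eta=1/300$. Choose a maximal set $S\subset\Sigma$ whose ellipsoids $\mathcal E(w,\eta)$ are disjoint. By (i) and convexity, every $\mathcal E(w,1/2)$ with $w\in\Sigma$ is at distance at least $\tau/2$ from $\partial\Omega$. By (ii), each $\mathcal E(w,\eta)$ contributes at least a constant to (7) with $k=d$. This bounds $|S|$.

The patches are $\Sigma\cap\mathcal E(w,5\eta)$ for $w\in S$. They cover $\Sigma$, by maximality and (ii). Two points $w_1,w_2$ of a patch satisfy $\|w_2-w_1\|_{w_1}\le20\eta<1/14$, which gives (a).

If $z\in\mathcal E(w,10\eta)$, then $\mathcal E(w,\eta)$ lies in $\mathcal E(z,22\eta)$ and contains a $\|\cdot\|_z$-ball of radius $\eta/2$. Hence no point lies in more than $44^d$ of the ellipsoids $\mathcal E(w,10\eta)$, $w\in S$. If a hyperplane $E$ meets $\mathcal E(w,5\eta)$, then $E\cap\mathcal E(w,10\eta)$ contributes at least a constant to (7) with $k=d-1$. This proves (b). $\square$

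Apply Lemma 11 to $\Sigma_j$ and $\Omega=\operatorname{int}(e^{4\tau}W)$, with $c\tau$ in place of $\tau$. Let $\chi=\tilde O(\tau^{-(d-2)/2})$ be the bound in (b).

In each patch, select one of the traces $H_w\cap\mathcal U$, with score $-h(H_w)$ and $\vartheta=\mu'/\sqrt{2\chi}$. If the traces of a patch disagree at $u$, then the hyperplane $\{w:\langle u,w\rangle=1\}$ meets the convex hull of that patch. So the selections together are $(\mu'/\sqrt2)$-smooth. Estimate the $\tilde O(\tau^{-D/2})$ selected counts by Lemma 8, with the same smoothness.

With probability $1-\beta$, all selection and estimation errors are $O^*(1)\cdot\tilde O(\tau^{-(d-2)/4})/\mu'$. Suppose that
$$O^*(1)\cdot\tilde O(\tau^{-(d-2)/4})/\mu'\le c_1\tau n/3.\tag{8}$$
Let $A_j$ be the union of the patches whose estimate is at most $(1-q)n$. We check that it is correct.

By (5), any patch containing a point with $Q(w)\le e^{-\tau}$ is included. Conversely, the selected point $w$ of an included patch has $Q(w)<e^\tau$, so $w\in e^\tau K^\circ$. By (a), every other point of that patch has the form $\frac{13}{14}w+\frac1{14}z$ with $z\in\Omega\subset e^{8\tau}K^\circ$. Since $\frac{13}{14}e^\tau+\frac1{14}e^{8\tau}\le e^{2\tau}$ for $\tau\le1/7$, the patch lies in $e^{2\tau}K^\circ$.

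### 5.5. Putting it Together

Iterate Lemma 10 until $\rho<\alpha/(4R_{\max})$, and output $o+W^\circ$. On success, the Hausdorff error is at most $2R_{\max}(e^\rho-1)\le\alpha$.

There are $O(\log\frac1\alpha)$ rounds. We may therefore take $\mu'=c\mu/\sqrt{\log(1/\alpha)}$ and $\beta=c/\log(1/\alpha)$ in each call. Every round has $\tau\ge c\alpha$. Thus (6) holds once $\varepsilon n\ge\tilde O(\alpha^{-(2-2/d)})$, and (8) holds once $\varepsilon n\ge\tilde O(\alpha^{-(d+2)/4})$.

The whole transcript is $\mu$-smooth on all inputs, and it succeeds with probability at least $0.95$ on typical inputs. Lemma 4 turns it into an $\varepsilon$-DP algorithm with overall success probability at least $0.99^2\cdot0.95>0.9$. $\square$

## 6. Proof of Main Result: The Lower Bound

### 6.1. Packings of Floating Bodies

We use the standard packing argument [HT10]. Suppose that $N$ admissible distributions are pairwise within total variation $\lambda$, and that their floating bodies are pairwise at least $3\alpha$ apart.

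Samples from any two can be coupled to differ in at most $3\lambda n$ places with probability at least $2/3$. By group privacy, an accurate algorithm run on the first distribution lands within $\alpha$ of any given one of the $N$ bodies with probability at least $\frac12e^{-3\varepsilon\lambda n}$. These events are disjoint, so
$$n\ge\frac{\log(N/2)}{3\varepsilon\lambda}.\tag{9}$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\bar\Phi=1-\Phi$ and $t_q=\Phi^{-1}(q)$. The floating body of $N(v,I)$ is the ball of radius $t_q$ about $v$. Take $10^d$ means that are $3\alpha$-separated in a ball of radius $C\alpha$. Fano's inequality gives $n\ge cd/\alpha^2$, and (9) gives $n\ge cd/(\varepsilon\alpha)$. This proves the first term of the lower bound and settles $d=2$.

For the remaining cases, let $\nu$ be a finitely supported probability measure and let $\delta>0$. Define
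$$\mathcal D_\nu=(1-\lambda)N(0,I)+\lambda\operatorname{Law}\Big(\frac{2t_q+2}\delta\,x+Y\Big),$$
where $x\sim\nu$ and $Y$ is independent and uniform in the unit ball. If $\lambda\le\lambda_0(q)\le1/2$, all quantiles lie in $[t_q/2,3t_q/2]$. Conditions 1–3 of Definition 1 then hold with parameters depending only on $q$. In both constructions below $\mathbb E|X|\le(d/\alpha)^3$, which gives condition 4. Any two of these distributions are within total variation $\lambda$.

**Lemma 12.** *Let $c_0=t_q\varphi(2t_q)/8$. Suppose that a unit vector $\theta_0$ satisfies*
$$\lambda\nu(\langle x,\theta\rangle\ge\delta)+c_0|\theta-\theta_0|^2\ \ge\ \lambda\nu'(\langle x,\theta_0\rangle>-\delta)+2\alpha\qquad\text{for all unit }\theta.\tag{10}$$
*Then $F_q(\mathcal D_\nu)$ and $F_q(\mathcal D_{\nu'})$ are at Hausdorff distance at least $3\alpha$.*

*Proof.* Let $t'$ be the $q$-quantile of $\mathcal D_{\nu'}$ in direction $\theta_0$, and put $t=t'+3\alpha\le2t_q$. It suffices to show that $t\theta_0\in F_q(\mathcal D_\nu)$. By the choice of scale,
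$$1-q\le(1-\lambda)\bar\Phi(t')+\lambda\nu'(\langle x,\theta_0\rangle>-\delta).$$
For unit $\theta$ we have $t\langle\theta_0,\theta\rangle=t-t|\theta-\theta_0|^2/2$. Therefore
$$\mathcal D_\nu\big(\langle X,\theta\rangle>t\langle\theta_0,\theta\rangle\big)\ge(1-\lambda)\bar\Phi(t)+c_0|\theta-\theta_0|^2+\lambda\nu(\langle x,\theta\rangle\ge\delta).$$
Since $\bar\Phi(t)\ge\bar\Phi(t')-1.2\alpha$, condition (10) makes the right side larger than $1-q$. So $\langle t\theta_0,\theta\rangle$ is at most the $q$-quantile of $\mathcal D_\nu$ in every direction $\theta$. $\square$

We also use the following consequence of greedy selection and Hoeffding's inequality. Any half of the cube $\{\pm1\}^k$ contains $\frac12e^{k/8}$ vectors at pairwise Hamming distance at least $k/4$.

Write $\ell=\log(1/\alpha)$ for the rest of this section.

### 6.2. The Range $3\le d\le6\ell$

Set
$$\omega_0=\alpha^{2/\max\{d,4\}},\qquad m=\lfloor\omega_0^{-(d-1)}\ell^{-12}\rfloor,\qquad\omega=(8m)^{-1/(d-1)},\qquad\kappa=\frac{d\log m}m,\qquad\delta=\frac1m.$$
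Then $\omega_0\le\omega\le1$ and $\alpha^{-1/2}\le m\le\alpha^{-2}$. Draw $x_1,\dots,x_m$ independently and uniformly from the sphere. For $\sigma\in\{\pm1\}^m$, let $\nu_\sigma$ be uniform on the points $\sigma_ix_i$. Write $g_\sigma(\theta)=\nu_\sigma(\langle x,\theta\rangle>0)$.

**Regularity.** For each fixed $\sigma$, the measure $\nu_\sigma$ is an empirical measure of the uniform distribution $U$. The relative VC inequality [BBL05, Theorem 5.1] shows that, with probability $0.9$,
$$|\nu_\sigma(A)-U(A)|\le C\big(\sqrt{\kappa U(A)}+\kappa\big)$$
for all intersections $A$ of two halfspaces.

The two wedges between the hemispheres about $\theta$ and $\theta_0$ have equal $U$-measure, at most $|\theta-\theta_0|$. A central slab of half-width $\delta$ has $U$-measure at most $C\kappa$. Hence, for all unit $\theta,\theta_0$,
$$|g_\sigma(\theta)-g_\sigma(\theta_0)|\le C\big(\sqrt{\kappa|\theta-\theta_0|}+\kappa\big),\qquad\nu_\sigma(|\langle x,\theta\rangle|\le\delta)\le C\kappa.\tag{11}$$

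Let $I$ be the set of indices $i$ with $|x_i\pm x_j|\ge\omega$ for all $j\ne i$. A cap of Euclidean radius $\omega$ has measure at most $\omega^{d-1}/2$. So $\mathbb P(i\notin I)\le1/8$, and $|I|\ge m/2$ with probability at least $3/4$.

By averaging, we can fix the points and the signs outside $I$ so that $|I|\ge m/2$ and (11) holds for at least half of the signs on $I$. Among these, keep $\frac12e^{m/16}$ sign vectors at pairwise distance at least $m/8$.

**Separation.** We now prove a discrepancy bound of the type due to Alexander [Ale90]. For uniform $\theta$,
$$\mathbb E\big[\operatorname{sgn}\langle x_i,\theta\rangle\operatorname{sgn}\langle x_j,\theta\rangle\big]=\frac2\pi\arcsin\langle x_i,x_j\rangle=\sum_{k\ge0}a_k\langle x_i,x_j\rangle^{2k+1},$$
where $a_k\ge c(k+1)^{-3/2}$. Each matrix $(\langle x_i,x_j\rangle^{2k+1})_{i,j\in I}$ is positive semidefinite. For $k\ge\omega^{-2}\log(2m)$, its off-diagonal entries are at most $1/(2m)$ in absolute value, so its least eigenvalue is at least $1/2$. Summing over these $k$, the matrix of expectations has least eigenvalue at least $c\omega/\log m$.

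For almost every $\theta$,
$$g_\sigma(\theta)-g_{\sigma'}(\theta)=\frac1{2m}\sum_{i\in I}(\sigma_i-\sigma_i')\operatorname{sgn}\langle x_i,\theta\rangle,$$
and this function is odd. So any two of our sign vectors admit a $\theta_0$ with
$$g_\sigma(\theta_0)-g_{\sigma'}(\theta_0)\ge\Delta:=c\sqrt{\frac\omega{m\log m}}.$$

**Conclusion.** Put $\lambda=4\alpha/\Delta$. By (11), condition (10) follows from
$$C\kappa\le\Delta/4\qquad\text{and}\qquad C\lambda\sqrt{\kappa s}\le c_0s^2+\alpha\quad\text{for all }s\ge0.$$
The latter holds if $\lambda^2\kappa\le c\alpha^{3/2}$. We also need $\lambda\le\lambda_0$. All three requirements hold for small $\alpha$:

- We have $\kappa^2/\Delta^2\le C\ell^5/(m\omega)$ and $m\omega\ge\sqrt m/3$.
- We have $\lambda^2\kappa\le C\alpha^2\ell^3/\omega$. Here $\omega\ge\ell^4\sqrt\alpha/2$ if $d\le4$, and $\omega\ge\alpha^{2/5}$ if $d\ge5$.
- We have $\lambda^2\le C\alpha^2\omega_0^{-d}\ell^{-11}\le C\ell^{-11}$.

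Lemma 12 and (9) now give
$$n\ge\frac{cm}{\varepsilon\lambda}\ge\frac c{\varepsilon\alpha}\sqrt{\frac{m\omega}{\log m}}\ge\frac{c\,\omega_0^{-(d-2)/2}}{\varepsilon\alpha\ell^7}=\frac c{\varepsilon\alpha^{\gamma_d}\ell^7}.$$
Since $d\le6\ell$, this is the required bound.

### 6.3. The Range $d>6\ell$

To gain the factor $d^2$, we use many orthogonal blocks and attach a long tag to each point. The design follows the composition idea of [BUV14]. It must also have a margin and bounded second moments, so that Lemma 12 applies.

Let $b\le3\ell$ be an integer to be chosen. Put
$$s=\lfloor d/(2b)\rfloor,\qquad p=\lfloor d/3\rfloor,\qquad J=\{0,1\}^{b-1}\times\{1\},\qquad m=s2^{b-1}.$$
For large $b$ we have $m\ge p$. Given $Z\in\{\pm1\}^{m\times p}$, with rows indexed by $(a,i)\in[s]\times J$, let $\nu_Z$ be uniform on the points
$$x_{a,i}=(\sqrt s\,e_a\otimes i,\ Z_{a,i},\ 1)\in\mathbb R^{sb}\times\mathbb R^p\times\mathbb R\subset\mathbb R^d.$$
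At least half of all such matrices have operator norm at most $C\sqrt m$ [Ver18, Theorem 4.4.5]. For these,
$$\int\langle x,v\rangle^2\,d\nu_Z\le Cb|v|^2\qquad\text{for all }v.\tag{12}$$
Keep $\frac12e^{mp/8}$ of them that pairwise differ in at least $mp/4$ entries.

**Separation.** Take two of them, $Z$ and $Z'$. Some column $k$ contains at least $m/4$ differences. Define $z_a\in\{0,\pm2\}^J$ by $z_a(i)=Z_{a,i,k}-Z'_{a,i,k}$, so that $\sum_a|z_a|^2\ge m$.

By Parseval's identity, each block $a$ has a vector $S_a\in\{0,1\}^b$ with
$$\sum_{i\in J}(-1)^{\langle S_a,i\rangle}z_a(i)\ge|z_a|\ge\frac{|z_a|^2}{2\cdot2^{b/2}}.$$
The last coordinate of $S_a$ is used to fix the sign.

Let $y$ be the linear form with coefficient vector $\big((S_a/\sqrt s)_a,\ e_k/2,\ 0\big)$. Then $y(x_{a,i})=\langle S_a,i\rangle+Z_{a,i,k}/2$ is a half-integer in $[-\frac12,b+\frac12]$, and
$$(-1)^{\langle S_a,i\rangle}Z_{a,i,k}=-1+2\sum_{j=0}^b(-1)^j\mathbf 1\{y(x_{a,i})>j\}.$$
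The averages of the left side for $Z$ and $Z'$ differ by at least $2^{-b/2}/2$. After possibly exchanging $Z$ and $Z'$, some $j$ therefore satisfies
$$\nu_Z(y>j)-\nu_{Z'}(y>j)\ge\Delta:=\frac{2^{-b/2}}{4(b+1)}.$$

**Conclusion.** Using the constant coordinate, write $y-j=\langle x,w\rangle$ on both supports, with $|w|\le2b$. Put $\theta_0=w/|w|$ and $\delta=1/(8b)$. Every support point has $|\langle x,\theta_0\rangle|\ge2\delta$. So $\nu_{Z'}(\langle x,\theta_0\rangle>-\delta)=\nu_{Z'}(y>j)$, while (12) and Chebyshev's inequality give
$$\nu_Z(\langle x,\theta\rangle\ge\delta)\ge\nu_Z(y>j)-Cb^3|\theta-\theta_0|^2.$$

Thus (10) holds with $\lambda=c/b^3$, provided that $\lambda\Delta\ge2\alpha$. Choose the largest such $b$. Then $b\le3\ell$ and $2^b\ge c\alpha^{-2}b^{-8}$. Lemma 12 and (9) give
$$n\ge\frac{cmp}{\varepsilon\lambda}\ge\frac{cd^2}{\varepsilon\alpha^2\ell^6}.$$
Since $\gamma_d\le2$, this completes the proof of Theorem 2. $\square$

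## 7. Private Sampling: Proof of Theorem 3

### 7.1. The Algorithm

We use the exponential mechanism with Tukey depth, as in [KSS20, RJC22], but cap the score at the desired level. Let $\operatorname{dep}(y)=\min_\theta\#\{i:\langle X_i-y,\theta\rangle\ge0\}$. Sample from the ball of radius $R_{\max}$ with density proportional to
$$f(y)=\exp\big(-\tfrac\varepsilon2\big((1-q)n-\operatorname{dep}(y)\big)_+\big).$$
Depth has sensitivity one, so this is $\varepsilon$-DP.

Let $\xi=c\alpha/d$ and $n\ge C(d+\log\frac1\alpha)/\xi^2$. With probability $1-\alpha/2$, every halfspace has empirical mass within $\xi$ of its true mass. Assume this event. For the analysis, put the origin at the center of a ball of radius $R_{\min}$ in $K=F_q(\mathcal D)$. The gauge of $K$ is then $\|y\|_K=\sup_\theta\langle y,\theta\rangle/Q(\theta)$.

Condition 3 of Definition 1 gives $f(y)=1$ when $\|y\|_K\le1-C\xi$. It also gives $f(y)\le e^{-\varepsilon n(cs-\xi)_+/2}$ when $\|y\|_K=1+s$, because $s$ is bounded on the support of $f$. Hence, for $n\ge Cd/\varepsilon$,
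$$\frac1{\operatorname{vol}K}\int|f-\mathbf 1_K|\le Cd\xi+\int_0^\infty d(1+s)^{d-1}e^{-\varepsilon n(cs-\xi)_+/2}\,\mathrm ds\le C\Big(d\xi+\frac d{\varepsilon n}\Big).$$
For $n\ge Cd/(\varepsilon\alpha)$, the normalized density is within total variation $\alpha/2$ of the uniform measure on $K$. This proves the upper bound.

### 7.2. The Privacy Term

Compare $\mathcal D_0=N(0,I)$ with $\mathcal D_1=(1-\lambda)N(0,I)+\lambda N(0,4I)$, where $\lambda=C\alpha/d$. Their floating bodies are concentric balls, and the second radius exceeds the first by at least $c\lambda$. For large $C$, the shell between them holds at least a $10\alpha$ fraction of the larger ball. An accurate sampler therefore hits the shell with probability at most $\alpha$ under $\mathcal D_0$, and at least $9\alpha$ under $\mathcal D_1$.

A sample from $\mathcal D_1$ is obtained from a sample from $\mathcal D_0$ by replacing each point independently with probability $\lambda$. Group privacy gives
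$$9\alpha\le\big(1+\lambda(e^\varepsilon-1)\big)^n\alpha\le e^{2\varepsilon\lambda n}\alpha.$$
So $n\ge cd/(\varepsilon\alpha)$.

### 7.3. The Statistical Term

We make a radius of the floating body depend on an $\ell_1$ norm, which is hard to estimate [LNS99, CL11]. We use the following fact [CL11, Lemma 1]. For every even $\ell$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ that have the same moments up to order $\ell$ and satisfy $\int|s|\,d\pi_1-\int|s|\,d\pi_0\ge c/\ell$.

**The distributions.** Let $\ell=2\lceil5\log(d/\alpha)\rceil$, and let $C_1$ be a large constant. Set
$$m=\lfloor d/\ell\rfloor,\qquad a=C_1\ell\alpha/d,\qquad\sigma=(d/\alpha)^5,\qquad\lambda=1-q.$$
Write points as $(x',x'')\in\mathbb R^{d-m}\times\mathbb R^m$. Let $\mathcal C$ be the product of the standard rotation-invariant Cauchy laws on the two factors. Its marginal in direction $\theta$ is Cauchy with scale $N(\theta)=|\theta'|+|\theta''|$. For $u\in[-a,a]^m$, put
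$$\mathcal D_u=(1-\lambda)\mathcal C+\lambda\sum_{i=1}^m\sum_\pm\frac{1\pm u_i}{2m}\,N\big((0,\pm\sigma^2e_i),\sigma^2I\big),\qquad\bar u=\frac{\|u\|_1}m.$$

**Their floating bodies.** Let $G(t)=(1-\lambda)\mathbb P(\mathrm{Cauchy}>t)+\lambda/2$ and $\psi=2\Phi-1$. For unit $\theta$ and bounded $t$,
$$\mathcal D_u\big(\langle X,\theta\rangle>tN(\theta)\big)=G(t)+\frac\lambda2g(\theta)+O(1/\sigma),\qquad g(\theta)=\frac1m\sum_iu_i\psi(\sigma\theta_i'').$$
Define $T(v)$ by $G(T(v))=1-q+\lambda v/2$. Near $v=0$, both $T$ and $-T'$ lie between positive constants. Thus
$$Q(\theta)=\big(T(-g(\theta))+O(1/\sigma)\big)N(\theta).$$
This gives conditions 1 and 2 of Definition 1. The Cauchy component gives condition 3, and condition 4 holds with $B=(d/\alpha)^{11}$.

We always have $-\bar u\le g\le a$. The value $-\bar u$ is attained up to $O(1/\sigma)$ when $\theta_i''=-\operatorname{sgn}(u_i)/\sqrt\sigma$. This choice has $|\theta''|\le(\alpha/d)^2$ and leaves the direction of $\theta'$ free. Let $\zeta=C(\alpha/d)^2$, and let $\mathbb B',\mathbb B''$ be the unit balls of the two factors. We obtain
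$$(T(\bar u)-\zeta)(\mathbb B'\times\mathbb B'')\ \subset\ F_q(\mathcal D_u)\ \subset\ (T(\bar u)+\zeta)\mathbb B'\times(T(-a)+\zeta)\mathbb B''.\tag{13}$$
The ratio of the inner to the outer volume is at least $e^{-C(d\zeta+ma)}\ge1/2$.

**Two priors that a sampler distinguishes.** Under prior $j\in\{0,1\}$, draw the $u_i/a$ independently from $\pi_j$. The two means of $\bar u$ differ by at least $ca/\ell=cC_1\alpha/d$. The assumption on $d$ gives $m\ge C\ell^3$. By Hoeffding's inequality, $\bar u$ is within a quarter of this gap of its mean, except with probability $\alpha$.

Outside these exceptional events there is a fixed $t_*$ such that $T(\bar u)+\zeta\le t_*$ under prior $1$, and $T(\bar u)-\zeta\ge t_*+cC_1\alpha/d$ under prior $0$. By (13), the event $\{|x'|>t_*\}$ has uniform measure $0$ in the first case. In the second case it has measure at least $10\alpha$, if $C_1$ is large. So an accurate sampler hits this event with probability at most $2\alpha$ under prior $1$, and at least $8\alpha$ under prior $0$.

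**Indistinguishability.** Suppose that $n\le m/a^2$. Reveal, for each sample, whether it came from $\mathcal C$ or from the $i$-th Gaussian pair. The law of these labels does not depend on $u$. Let $n_i$ be the number of samples with label $i$. Only their signs $y_1,\dots,y_{n_i}$ carry information about $u_i$, and the density of these signs with respect to uniform signs is
$$\prod_k(1+u_iy_k)=\sum_Su_i^{|S|}\prod_{k\in S}y_k.$$
The terms with $|S|\le\ell$ have the same average under both priors. By Parseval's identity, the total variation distance at index $i$ is at most $\big(\sum_{k>\ell}\binom{n_i}ka^{2k}\big)^{1/2}$.

Given the labels, different indices are independent, and $\mathbb E\binom{n_i}k\le(n/m)^k/k!$. Hence the two laws of the full sample are within total variation
$$m\Big(\sum_{k>\ell}\frac1{k!}\Big)^{1/2}\le\alpha.$$
This contradicts the previous step. Therefore $n>m/a^2\ge cd^3/(\alpha^2\ell^3)$. $\square$
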